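# Robust Gaussian random walks along curved manifolds: impossible up to dimension three, possible from dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a posterior concentrates along a curved manifold, it is natural to let the covariance of a random walk proposal follow the manifold. We ask whether any such choice, however irregular, gives a Metropolis–Hastings algorithm whose spectral gap stays bounded below as the noise variance $1/n$ tends to zero. The answer depends on the dimension of the manifold. For analytic forward maps and curved manifolds of dimension at most three, no choice does. For compactly supported priors the gap is then $O(\log^{-2}n)$, and this order is attained on a saddle surface. In every dimension from five on, we give a curved quadric and an explicit symmetric Gaussian random walk whose gap does stay bounded below. Dimension four remains open.

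**Classification.** Primary: 65C40; Secondary: 60J22, 65C05, 53C17.

## 1 Introduction

Precise data need not identify a parameter. If $x\in\mathbb R^d$ has prior $\pi_0$ and is observed through a nonlinear map with Gaussian noise of variance $1/n$, then the posterior is

$$
\pi_n(dx)=\frac1{Z_n}\exp(-nU(x))\,\pi_0(dx),\qquad U=\tfrac12\|F\|^2, \tag{1}
$$

where $F$ is the data misfit. For large $n$ its mass lies within distance about $n^{-1/2}$ of the manifold $\mathcal M=\{F=0\}$. A Metropolis–Hastings (MH) algorithm has to travel along this thin layer without leaving it.

Rudolf and Sprungk [13] call a sequence of MH kernels *concentration robust* if its efficiency does not deteriorate as $n\to\infty$. For Gaussian proposals built from one Hessian, they prove that the spectral gap is robust when the target is Gaussian. They also prove that the acceptance rate and jump distance are robust when $\mathcal M$ is a point or a linear manifold. For nonlinear manifolds they expect that local Hessians will be needed. This leads to proposals

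$$
P_n(x,\cdot)=\mathrm N\big(x,C_n(x)\big). \tag{2}
$$

Several works are close to this setting. Livingstone [12] studies geometric ergodicity of (2) for a fixed target. Beskos, Roberts, Thiery and Pillai [4] prove small-noise diffusion limits for affine manifolds, allowing a position-dependent step size, and conjecture an extension to curved ones. Au, Graham and Thiery [2] observe numerically that common local metrics need vanishing step sizes, and turn to constrained Hamiltonian dynamics. Egéa, Gu, Rudolf and Sprungk [8] treat multimodal posteriors with mixtures of Laplace approximations. To our knowledge, the literature contains neither an obstruction valid for all covariance fields nor a robust Gaussian random walk along any curved manifold.

We therefore ask whether the linearity assumed in [13] is necessary:

> If some choice of $C_n(\cdot)$ in (2) has a robust spectral gap, must $\mathcal M$ be flat?

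A tangential step of length $s$ usually leaves $\mathcal M$ by about $s^2$, which suggests a gap of order $n^{-1/2}$ at best. This does not answer the question, because curved manifolds can contain lines and planes. Bilinear forward maps produce such manifolds.

**Contributions.** Let $m=\dim\mathcal M$. We prove three results.

1. **Obstruction for $m\le3$.** If $F$ is analytic and $\mathcal M$ is curved, then the spectral gap tends to zero for every sequence of measurable covariance fields. For compactly supported priors it is $O(\log^{-2}n)$. The same holds for every $m$ if $\mathcal M$ contains no flat two-dimensional disc (Theorem 6).
2. **Sharpness.** On the saddle $x_3=x_1x_2$, the best gap over all covariance fields has exact order $\log^{-2}n$ (Theorem 10).
3. **Robustness for $m\ge5$.** For every $m\ge5$ there is a posterior concentrating along a curved quadric for which an explicit proposal (2) has a robust spectral gap (Theorem 12).

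**Implications and Limitations.** Along a curved manifold of dimension at most three, no local information makes a Gaussian random walk robust. The acceptance rate and the jump distance need not reveal this, since both are robust in our saddle example. In dimension five, curvature is no longer an obstruction by itself. The successful proposal differs from an inverse Hessian: it is long in only two of the five tangent directions.

We do not decide the case $m=4$ when $\mathcal M$ contains planes. The third result is an existence statement, with a prior chosen for a short proof. The obstruction concerns proposals with one ellipsoidal shape per state. It does not apply to mixtures of very different shapes or to projection methods such as [2].

**Outline.** Section 2 collects notation, and Section 3 specifies the targets and proposals. The three results are proved in Sections 4.1–4.3. The appendix contains two lemmas for lower bounds on spectral gaps.

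## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The constants $c,C>0$ may change from line to line and never depend on $n$.

**Metropolis–Hastings algorithms.** Let $\pi$ and a proposal kernel $P$ have Lebesgue densities $\pi(x)$ and $p(x,y)$. The MH kernel $K$ accepts $y\sim P(x,\cdot)$ with probability

$$
\alpha(x,y)=\min\Big\{1,\frac{\pi(y)p(y,x)}{\pi(x)p(x,y)}\Big\}
$$

and otherwise stays at $x$. We put

$$
\nu(dx\,dy)=\alpha(x,y)P(x,dy)\pi(dx),\qquad a(x)=\int\alpha(x,y)P(x,dy).
$$

The measure $\nu$ of accepted moves is symmetric, and both its marginals equal $a(x)\pi(dx)$.

**Measures for performance.** As in [13], $\operatorname{gap}_\pi(K)$ is one minus the norm of $K$ on the mean-zero functions in $L^2_\pi$. A sequence $(K_n)$ has a *robust spectral gap* if $\liminf_n\operatorname{gap}_{\pi_n}(K_n)>0$.

With $\gamma=\operatorname{gap}_\pi(K)$, every bounded vector- or matrix-valued $f$ satisfies

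$$
\gamma\operatorname{Var}_\pi(f)\le\frac12\int\|f(x)-f(y)\|^2\,d\nu,\qquad \operatorname{Var}_\pi(f):=\pi\big(\|f-\pi(f)\|^2\big). \tag{3}
$$

For indicators this gives $\gamma\,\pi(E)(1-\pi(E))\le\int_Ea\,d\pi$. Since $\pi$ has no atoms, we may take $E$ of arbitrarily small mass, and so

$$
a(x)\ge\gamma\qquad\text{for $\pi$-almost every }x. \tag{4}
$$

We also use the Efron–Stein inequality. It bounds the variance of a function of independent variables by the sum of its expected variances in each single variable.

## 3 Concepts and Kernels for Curved Concentration

### 3.1 Concentration along a curved manifold

**Assumption 1.** The targets are given by (1), and the following hold.

1. The prior has a Lebesgue density. Its closed support lies in an open convex set $\Omega$ on which $F\colon\Omega\to\mathbb R^l$ is real analytic.
2. The set $\mathcal M=\{F=0\}$ is an $m$-dimensional manifold on which $DF$ has rank $d-m$. The prior density is bounded away from zero near some point of $\mathcal M$.
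3. The measures $\pi_n$ converge weakly to a probability measure $\pi_\infty$.

For the last condition see Hwang [9]. The second condition gives $Z_n\ge cn^{-d/2}$, and therefore

$$
\pi_n\big(\|F\|>n^{-1/4}\big)\le Cn^{d/2}e^{-\sqrt n/2}. \tag{5}
$$

**Definition 2.** The concentration is *curved* if no $m$-dimensional affine subspace has full $\pi_\infty$-mass.

We need a numerical version of this property. Write $\hat x=(x,1)\in\mathbb R^{d+1}$ and $\vartheta(x)=\hat x/\|\hat x\|$. The matrix $\Sigma=\pi_\infty(\vartheta\vartheta^\top)$ has trace one. Let $1-\kappa$ be the sum of its $m+1$ largest eigenvalues. Then $\kappa=0$ exactly when $\hat x$ lies almost surely in a linear subspace of dimension $m+1$. Hence the concentration is curved if and only if $\kappa>0$.

### 3.2 Random walk-like proposals

The obstruction uses very little about Gaussian laws.

**Definition 3.** A sequence $(P_n)$ is *random walk-like* if there are $b<\infty$ and invertible matrices $A_n(x)$, measurable in $x$, with the following property. The standardized increment $\xi=A_n(x)^{-1}(y-x)$ has a Lebesgue density bounded by $b$ under every $P_n(x,dy)$, and

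$$
\iint\|\xi\|\,P_n(x,dy)\,\pi_n(dx)\le b\qquad\text{for all }n.
$$

**Example 4.** Every sequence (2) with measurable positive definite $C_n(\cdot)$ is random walk-like, with $A_n=C_n^{1/2}$ and $b=\sqrt d$. No bound on the size, conditioning or oscillation of $C_n$ is required. The mean may also be shifted by a number of standard deviations that is bounded on average. For instance, take the Langevin proposal with covariance $C_n=s^2(n\,DF^\top DF+I)^{-1}$ and drift $-\frac n2C_n\nabla U$. Its standardized shift is at most $\frac s2\sqrt n\|F\|$, so it is covered whenever $\pi_n(nU)$ is bounded.

## 4 Concentration Robustness of Position-Dependent Proposals

### 4.1 The case of dimension at most three

The idea is to find an almost conserved quantity. A long accepted step follows a segment that nearly lies in $\mathcal M$. Intersecting the affine tangent spaces along this segment gives an affine subspace, which does not depend on the direction of travel. For $m\le3$ this subspace is already determined by the proposal ellipsoid at either endpoint. To change it, the chain must shrink its ellipsoid through about $\log n$ scales. We encode the subspace by the matrix logarithm of an averaged Gauss–Newton Hessian.

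#### 4.1.1 A Remez inequality

We use the following theorem of Brudnyi [5]. If $g$ is holomorphic near a closed ball in $\mathbb C^N$, then there is $k<\infty$ such that

$$
\sup_J|g|\le\big(4|J|/|E|\big)^k\sup_E|g|
$$

for every real segment $J$ in the open ball and every measurable $E\subset J$ of positive length. The passage to convex sets below is the ray argument of Brudnyi and Ganzburg [6].

**Proposition 5.** Let $g$ be real analytic near a compact convex set $\Gamma$. There are $C,k\ge1$ such that

$$
\sup_W|g|\le C\big(|W|/|E|\big)^k\sup_E|g|
$$

for all compact convex $W\subset\Gamma$ and all measurable $E\subset W$ with $|E|>0$. Here $|\cdot|$ is Lebesgue measure on the affine hull of $W$.

*Proof.* By compactness, Brudnyi's inequality holds with a common $k$ for all segments in $\Gamma$ of length at most some $2\rho>0$. Cut a longer segment into a bounded number of equal pieces of length at most $\rho$. In one piece $E$ has at least its average density. The suprema over neighbouring pieces differ by a factor of at most $8^k$. This proves the claim for segments.

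If $\dim W=j$, use polar coordinates around a point where $|g|$ is maximal. They give a segment $J\subset W$ from that point with $|E\cap J|/|J|\ge|E|/(j|W|)$. ∎

#### 4.1.2 Main result

**Theorem 6 (Obstruction to robustness).** Let Assumption 1 hold and let the concentration be curved. Suppose that $m\le3$, or that $\mathcal M$ contains no flat two-dimensional disc. Then the MH kernels of any random walk-like sequence satisfy

$$
\lim_{n\to\infty}\operatorname{gap}_{\pi_n}(K_n)=0.
$$

If $\pi_0$ has compact support, then $\operatorname{gap}_{\pi_n}(K_n)\le C/\log^2n$ for $n\ge2$, where $C$ depends only on $F$, $\pi_0$ and $b$.

*Proof.* Fix a compact convex set $D\subset\Omega$ with nonempty interior. Choose $r_0>0$ such that the closed $r_0$-neighbourhood $D^+$ of $D$ lies in $\Omega$. Constants may depend on $F,\pi_0,b$ and $D$. We take $n$ large and drop it from the notation. With $\gamma=\operatorname{gap}_\pi(K)$, we show that

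$$
\gamma\le\frac{C}{\log^2n}+\frac{24(d+1)}{\kappa^2}\,\pi(D^c). \tag{6}
$$

The second coefficient does not depend on $D$, so the first assertion follows from tightness. The second follows by letting $D$ contain the support of $\pi_0$. Put $R=\log^2n$. In proving (6) we may assume $\gamma\ge1/R$.

*Averaged Hessians.* Define the $l\times(d+1)$ matrices

$$
B(z)=c_D\,DF(z)\,\big(I_d\mid -z\big),\qquad\text{so that}\qquad B(z)\hat y=c_D\,DF(z)(y-z).
$$

We choose $c_D>0$ such that $\|B\|\le\frac12$ on $D^+$. For a compact convex $W\subset D^+$ and $w\in\mathbb R^{d+1}$ let

$$
|w|_W=\max_{z\in W}\|B(z)w\|,\qquad H_W=\frac1{|W|}\int_WB(z)^\top B(z)\,dz.
$$

Apply Proposition 5 to $\|F(z)\|^2$ on $D^+$, and to $\|B(z)w\|^2$ on $D^+\times\{\|w\|\le1\}$. This gives $k\ge1$ such that, for all $E\subset W$ and all $w$,

$$
\sup_W\|F\|\le C\Big(\frac{|W|}{|E|}\Big)^k\sup_E\|F\|,\qquad |w|_W\le C\Big(\frac{|W|}{|E|}\Big)^k\sup_{z\in E}\|B(z)w\|. \tag{7}
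$$

By Markov's inequality, $\|B(z)w\|^2\le2w^\top H_Ww$ on at least half of $W$. Hence

$$
w^\top H_Ww\le|w|_W^2\le C\,w^\top H_Ww. \tag{8}
$$

Set $\eta=n^{-1/(30k)}$ and

$$
\Lambda_W=\frac{\log(H_W+\eta^2I)}{\log\eta^2}.
$$

Since $\eta^2I\preceq H_W+\eta^2I\preceq I$, we have $0\preceq\Lambda_W\preceq I$.

*Good states.* For $x\in D$ and $\rho\ge1$ consider the convex bodies

$$
V_\rho(x)=\{y\in D:\|A(x)^{-1}(y-x)\|\le\rho\}.
$$

Call a pair $(x,y)$ *regular* if $x\in D$, $y\in V_R(x)$ and $\|F(y)\|\le n^{-1/4}$. The remaining pairs have $\nu$-measure at most

$$
\beta:=2\pi(D^c)+b/R+\pi\big(\|F\|>n^{-1/4}\big)\le2\pi(D^c)+C/\log^2n,
$$

where we used (5). Let $\mathcal G\subset D$ be the set of states $x$ such that $a(x)\ge\gamma$ and regular pairs contribute at least half of the integral $a(x)$. Let

$$
\mathcal A=\{(x,y):x\in\mathcal G,\ y\in V_R(x)\}.
$$

By (4),

$$
\gamma\,\pi(\mathcal G^c)\le\int_{\mathcal G^c}a\,d\pi\le2\beta,\qquad\nu(\mathcal A^c)\le3\beta. \tag{9}
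$$

If $\pi(\mathcal G^c)>\kappa/4$, then $\gamma\le8\beta/\kappa$, which implies (6). So assume $\pi(\mathcal G^c)\le\kappa/4$.

*The test function.* Let $f(x)=\Lambda_{V_1(x)}$ for $x\in\mathcal G$, and $f(x)=0$ otherwise. Lemmas 8 and 9 below show that

$$
\operatorname{Var}_\pi(f)\ge\frac{\kappa^2}4,\qquad\int_{\mathcal A}\big\|f(x)-\Lambda_{[x,y]}\big\|^2\,d\nu\le\frac C{\log^2n}.
$$

The segment $[x,y]$ is symmetric in its endpoints. If both $(x,y)$ and $(y,x)$ lie in $\mathcal A$, we therefore compare $f(x)$ and $f(y)$ with the same matrix $\Lambda_{[x,y]}$. The other pairs have $\nu$-measure at most $6\beta$ by (9), and on them $\|f(x)-f(y)\|^2\le d+1$. Thus (3) gives

$$
\gamma\,\frac{\kappa^2}4\le\frac C{\log^2n}+3(d+1)\beta,
$$

which proves (6). ∎

#### 4.1.3 Auxiliary results

We keep the notation and the standing assumptions of the preceding proof. When $x$ is fixed we write $V_\rho=V_\rho(x)$. The density bound in Definition 3 gives

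$$
P(x,E)\le\frac{b\,|E|}{|\det A(x)|}\le C\rho^d\,\frac{|E|}{|V_\rho|},\qquad E\subset V_\rho. \tag{10}
$$

**Ellipsoids of good states are almost tangent.**

**Lemma 7.** For $x\in\mathcal G$,

$$
\sup_{V_R}\|F\|\le n^{-1/5},\qquad |\hat y|_{V_R}\le Cn^{-1/10}\quad\text{for all }y\in V_R.
$$

Moreover, at least $d-m$ singular values of $B(x)$ are bounded below by $c$.

*Proof.* The set $E=\{y\in V_R:\|F(y)\|\le n^{-1/4}\}$ satisfies $P(x,E)\ge\gamma/2\ge1/(2R)$. By (10), $|V_R|/|E|\le CR^{d+1}$, and (7) gives the first bound.

For $y,z\in V_R$ and $s\in(0,1]$, Taylor's formula at $z$, evaluated at $z+s(y-z)\in V_R$, gives

$$
s\,\|DF(z)(y-z)\|\le2n^{-1/5}+Cs^2.
$$

The choice $s=n^{-1/10}$ proves the second bound.

Finally, the $(d-m)$-th singular value of $B$ is continuous, and it is positive on $\mathcal M$. By compactness it is bounded below on the part of $D$ where $\|F\|$ is small. ∎

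**Curvature keeps the test function from being constant.**

**Lemma 8.** If $\pi(\mathcal G^c)\le\kappa/4$ and $n$ is large, then $\operatorname{Var}_\pi(f)\ge\kappa^2/4$.

*Proof.* Let $x\in\mathcal G$. Lemma 7 and (8) give $\vartheta(x)^\top H_{V_1}\vartheta(x)\le Cn^{-1/5}\le\eta^2$. By concavity of the logarithm, and since $\log\eta^2<0$,

$$
\vartheta(x)^\top f(x)\vartheta(x)\ge\frac{\log(2\eta^2)}{\log\eta^2}=1-o(1).
$$

Also $H_{V_1}\succeq cB(x)^\top B(x)$ by (8). Hence $d-m$ eigenvalues of $f(x)$ are $O(1/\log n)$, and $\operatorname{tr}f(x)\le m+1+o(1)$.

The mean $\bar f=\pi(f)$ therefore satisfies $0\preceq\bar f\preceq I$ and $\operatorname{tr}\bar f\le m+1+o(1)$. Weak convergence and a computation in an eigenbasis of $\Sigma$ give

$$
\pi(\vartheta^\top\bar f\vartheta)=\operatorname{tr}(\bar f\,\Sigma)+o(1)\le1-\kappa+o(1).
$$

Consequently

$$
\sqrt{\operatorname{Var}_\pi(f)}\ge\pi\big(\vartheta^\top(f-\bar f)\vartheta\big)\ge\kappa-\pi(\mathcal G^c)-o(1)\ge\kappa/2.\qquad∎
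$$

**One segment sees the whole ellipsoid.** The next lemma is the only place where the hypothesis on the dimension or on flat discs is used.

**Lemma 9.** We have $\int_{\mathcal A}\|\Lambda_{V_1(x)}-\Lambda_{[x,y]}\|^2\,d\nu\le C/\log^2n$.

*Proof.* Fix $x\in\mathcal G$. For $y\in V_R$ write $J=[x,y]$ and $\xi=A(x)^{-1}(y-x)$. Put

$$
N_W(w)=|w|_W+\eta\|w\|.
$$

A proportion $\min\{1,1/\|\xi\|\}$ of $J$ lies in $V_1$. So (7) gives

$$
N_J\le C(1+\|\xi\|)^kN_{V_1}. \tag{11}
$$

For the converse we construct a function $\chi\colon V_R\to[0,\infty]$, independent of $w$, such that for all $\rho,\tau\ge1$

$$
N_{V_1}\le C(1+\chi(y))^kN_J,\qquad P\big(x,\{y\in V_R\cap V_\rho:\chi(y)>\tau\}\big)\le C\rho^d\tau^{-1/k}. \tag{12}
$$

*Case 1: $V_R$ lies within distance $\eta$ of a line through $x$.* Let $e$ be a unit vector along this line, and let $\mathsf p$ be the orthogonal projection onto the line. Set

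$$
\chi(y)=\frac{\|A(x)^\top e\|}{|e^\top(y-x)|}.
$$

The segments $\mathsf pV_1$ and $\mathsf pJ$ lie in $D^+$ and contain $x$. Their lengths satisfy $|\mathsf pV_1|\le2\chi(y)|\mathsf pJ|$. Applying (7) on their union gives

$$
|w|_{\mathsf pV_1}\le C(1+\chi(y))^k|w|_{\mathsf pJ}.
$$

Since $B$ is Lipschitz on $D^+$, removing $\mathsf p$ changes either seminorm by at most $C\eta\|w\|$. This proves the first part of (12).

The event in the second part confines $\xi$ to a slab of width $2/\tau$ inside the ball of radius $\rho$. Its probability is at most $C\rho^{d-1}/\tau$.

*Case 2: there is no such line.* Then there are $z_1,z_2\in V_R$ such that $\|z_1-x\|>\eta$ and $z_2$ has distance more than $\eta$ from the line through $x$ and $z_1$. The triangle with vertices $x,z_1,z_2$ lies in $V_R$ and has area at least $\eta^2/2$.

Suppose first that $\mathcal M$ contains no flat disc. By compactness, the maximum of $\|F\|$ is then bounded below over all flat discs of radius $r_0$ centred in $D$. But (7) and Lemma 7 give $\|F\|\le C\eta^{-2k}n^{-1/5}=o(1)$ on the intersection of $D^+$ with the plane of the triangle. So Case 2 does not occur for large $n$.

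Now suppose that $m\le3$. Let $L=\operatorname{span}(\hat x,\hat z_1,\hat z_2)$. These three vectors are bounded and span a parallelepiped of volume at least $\eta^2$. By Cramer's rule, the coefficients of $w\in L$ in this basis are at most $C\eta^{-2}\|w\|$. Lemma 7 and $n^{-1/10}\le\eta^3$ yield

$$
|w|_{V_R}\le C\eta\|w\|,\qquad w\in L. \tag{13}
$$

Let $B_0$ be $B(x)$ composed with the orthogonal projection onto $L^\perp$. By (13), $\|B_0-B(x)\|\le C\eta$. So $B_0$ has at least $d-m\ge d-3$ singular values bounded below by $c$. Since $\dim L^\perp=d-2$, at most one singular value of $B_0$ on $L^\perp$ is small.

Let $w_*\in L^\perp$ be a unit right singular vector for the smallest one. Decompose any $w$ orthogonally as $w=w_0+\lambda w_*+w_1$ with $w_0\in L$. Then

$$
\|w_1\|\le C\|B_0w\|\le C\big(\|B(x)w\|+\eta\|w\|\big)\le CN_J(w).
$$

Together with (13), this gives

$$
|w-\lambda w_*|_{V_R}\le CN_J(w).
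$$

Since $y\in J\subset V_R$, it follows that $|\lambda|\,\|B(y)w_*\|\le CN_J(w)$. Hence

$$
|w|_{V_1}\le|\lambda|\,|w_*|_{V_1}+CN_J(w)\le C(1+\chi(y))N_J(w),\qquad\chi(y):=\frac{|w_*|_{V_1}}{\|B(y)w_*\|},
$$

where $\chi=0$ if the numerator vanishes.

The vector $w_*$ does not depend on $y$. We may thus apply (7) to $w_*$, $W=V_\rho$ and $E=\{y\in V_R\cap V_\rho:\chi(y)>\tau\}$. This gives $|E|/|V_\rho|\le C\tau^{-1/k}$, and (10) completes the proof of (12).

*Conclusion.* Let $\Theta(x,y)\ge1$ be the smallest number such that

$$
\Theta^{-1}(H_{V_1}+\eta^2I)\preceq H_J+\eta^2I\preceq\Theta\,(H_{V_1}+\eta^2I).
$$

Take $\rho=\tau^{1/(2kd)}\le\tau$. By (8), (11) and (12), we have $\Theta\le C\tau^{2k}$ whenever $\|\xi\|\le\rho$ and $\chi(y)\le\tau$. Integrating over $x$ and using Definition 3, we obtain

$$
\nu\big(\mathcal A\cap\{\Theta>C\tau^{2k}\}\big)\le b\,\tau^{-1/(2kd)}+C\tau^{-1/(2k)},\qquad\tau\ge1.
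$$

Hence $\int_{\mathcal A}\log^2\Theta\,d\nu\le C$. The logarithm is operator monotone, so

$$
\|\Lambda_{V_1}-\Lambda_J\|\le\sqrt{d+1}\,\frac{\log\Theta}{|\log\eta^2|}.
$$

Since $|\log\eta^2|=(\log n)/(15k)$, the lemma follows. ∎

### 4.2 Sharpness on the saddle

In both of our examples $F$ is scalar. Under the prior it is uniform on $[-1,1]$ and independent of the coordinates that parametrize $\mathcal M$. Write

$$
\varepsilon=n^{-1/2},\qquad\zeta=F(x)/\varepsilon.
$$

Under $\pi_n$ those coordinates keep their prior law and remain independent of $\zeta$. The density $\varphi_n$ of $\zeta$ is standard normal, truncated to $[-\sqrt n,\sqrt n]$.

We say that two measures have *overlap* $c$ if both dominate a common measure of mass $c$. For $h\in(0,1]$ define the unnormalized kernel

$$
T_h(\zeta,d\zeta')=h^{-1}\,\mathbf 1\big\{|\zeta'-\zeta|\le2h,\ |\zeta'|\le\max(|\zeta|,1)\big\}\,d\zeta'.
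$$

On its support, $\varphi_n(\zeta')\ge e^{-1/2}\varphi_n(\zeta)$. Moreover,

$$
T_h^N(\zeta,\cdot)\text{ and }T_h^N(\tilde\zeta,\cdot)\text{ have overlap }1\qquad\text{if }|\zeta-\tilde\zeta|\le h,\ N\ge1. \tag{14}
$$

For $N=1$, start at whichever point is closer to zero and take the interval of length $h$ in the direction of zero. For larger $N$, use that $T_h$ has mass at least one everywhere.

Now let $d=3$ and $F(x)=x_3-x_1x_2$. Let $\pi_0$ be uniform on $\{x_1,x_2\in[0,1],\ |F|\le1\}$. The saddle contains two families of lines, and we let $\zeta$ decide which family the proposal follows. For $n\ge3$ put

$$
h=\frac1{\log n},\qquad\psi(\zeta)=\max\{-1,\min\{\zeta,1\}\},\qquad\sigma_1=\varepsilon^{1-\psi(\zeta)},\qquad\sigma_2=\varepsilon^{1+\psi(\zeta)}.
$$

With $\xi\sim\mathrm N(0,I_3)$, propose

$$
x'=x+\sigma_1\xi_1\,(1,0,x_2)+\sigma_2\xi_2\,(0,1,x_1)+\varepsilon h\,\xi_3\,(0,0,1). \tag{15}
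$$

This proposal has the form (2).

**Theorem 10 (Optimal gap on the saddle).** For this target and $n\ge3$,

$$
\frac c{\log^2n}\le\sup_{C_n(\cdot)}\operatorname{gap}_{\pi_n}(K_n)\le\frac C{\log^2n},
$$

where the supremum runs over all measurable positive definite covariance fields in (2). The proposal (15) attains the lower bound.

*Proof.* The upper bound is Theorem 6. For the lower bound we use the coordinates $(x_1,x_2,\zeta)$, which have constant Jacobian. Since $\sigma_1\sigma_2=\varepsilon^2$, the proposal density in these coordinates is a numerical constant times $\varepsilon^{-2}h^{-1}e^{-\|\xi\|^2/2}$. Also

$$
h\,\xi_3=\zeta'-\zeta+(x_1'-x_1)(x_2'-x_2)/\varepsilon.
$$

Suppose that $|\zeta'-\zeta|\le2h$ and $|x_i'-x_i|\le\sigma_i(\zeta)$ for $i=1,2$. Then $\sigma_i(\zeta')/\sigma_i(\zeta)\in[e^{-1},e]$. As $\varepsilon\le h$, all components of $\xi$ are at most $3$ in absolute value, for the move and for its reverse. Therefore

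$$
K_n(x,dx')\ge c\,T_h(\zeta,d\zeta')\prod_{i=1}^2\frac{\mathbf 1\{x_i'\in[0,1],\ |x_i'-x_i|\le\sigma_i(\zeta)\}}{\sigma_i(\zeta)}\,dx_i'. \tag{16}
$$

We have $\sigma_i\le1$ everywhere, $\sigma_1=1$ for $\zeta\ge1$, and $\sigma_2=1$ for $\zeta\le-1$. By (14) and (16), the transitions from two states have overlap $c$ in each of the following cases:

- (a) the states differ only in $\zeta$, by at most $h$;
- (b) they differ only in $x_1$, and $\zeta\ge1$;
- (c) they differ only in $x_2$, and $\zeta\le-1$.

Take $f$ and $G$ as in Lemma 14 of the appendix, with $N=1$. Let $g=\mathbb E_{\pi_n}[f\mid x_1,x_2]$. Case (a) and Lemma 15 give

$$
\pi_n\big(|f-g|^2\big)\le Ch^{-2}\pi_n(G).
$$

Let $X\sim\pi_n$, and obtain $X'$ by resampling $x_1$ while keeping $(x_2,\zeta)$. Since $\zeta$ is independent of $(g(X),g(X'))$, case (b) gives

$$
\pi_n(\zeta\ge1)\,\mathbb E|g(X)-g(X')|^2\le6\,\pi_n\big(|f-g|^2\big)+C\pi_n(G).
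$$

Here $\pi_n(\zeta\ge1)\ge c$. Case (c) gives the same estimate for $x_2$. By the Efron–Stein inequality, $\operatorname{Var}_{\pi_n}(g)\le Ch^{-2}\pi_n(G)$. The same bound then holds for $\operatorname{Var}_{\pi_n}(f)$, and Lemma 14 yields $\operatorname{gap}_{\pi_n}(K_n)\ge ch^2$. ∎

**Remark 11.** By (16), the acceptance rate of this chain is bounded below. With probability bounded below, it makes moves of order one along $(1,0,x_2)$, and likewise along $(0,1,x_1)$, up to errors $O(\varepsilon)$. No nonzero vector is orthogonal to both directions on a set of $(x_1,x_2)$ of positive measure. So all directional expected squared jump distances are bounded below too. The two criteria verified in [13] for non-Gaussian targets can therefore hold on a target for which no Gaussian random walk has a robust gap.

### 4.3 Robustness from dimension five on

By Theorem 6, a robust example must contain planes. We use a plane through each point of $\mathcal M$, with two properties. First, $y$ lies in the plane of $x$ exactly when $x$ lies in the plane of $y$, so that long moves can be reversed. Second, the planes twist enough for a few moves to spread in all directions.

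The construction is modelled on the $G_2$-invariant plane field on the five-dimensional quadric, which goes back to Cartan and Engel; see Baez and Huerta [3]. The coordinates $t,z,w$ below change like the iterated signed areas of [7]. Nonlinear functions that are affine along such planes are studied in [11], and random walks along bracket-generating vector fields in [10]. We need no results from these works.

#### 4.3.1 Main result

Let $m\ge5$ and $d=m+1$. Write

$$
x=(u,t,z,w,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R^{m-5}.
$$

With $\omega(z,u)=z_1u_2-z_2u_1$, let

$$
F(x)=w-t^2-\omega(z,u).
$$

Under the prior, the following variables are independent:

- $(u,t)$ is uniform on $Q=\{\|u\|\le2,\ |t|\le1\}$;
- $z_1$ and $z_2$ have the Laplace density $\frac12e^{-|s|}$;
- $v$ is uniform on $[0,1]^{m-5}$, and $F$ is uniform on $[-1,1]$.

Assumption 1 holds. The limit $\pi_\infty$ has positive density on an open piece of the quadric $\mathcal M$, so the concentration is curved.

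For two states define $r=(r_1,r_2,r_3)\in\mathbb R\times\mathbb R^2\times\mathbb R$ by

$$
\begin{aligned}
r_1&=t'-t-\omega(u,u'),\\
r_2&=z'-z-(t\,u'-t'u),\\
r_3&=w'-w-\big(\omega(z,u')-\omega(z',u)\big).
\end{aligned}
$$

Consider the proposal density

$$
q_n(x,x')\propto\exp\Big(-\tfrac12\|u'-u\|^2-\tfrac12\|v'-v\|^2-\tfrac n2\|r(x,x')\|^2\Big). \tag{17}
$$

For fixed $x$, the map $x'\mapsto(u'-u,r,v'-v)$ is affine and vanishes at $x$. Its linear part is triangular with unit diagonal. So (17) has the form (2), and its normalizing factor is a constant multiple of $\varepsilon^{-4}$, independent of $x$. Since $r(x',x)=-r(x,x')$, the density is symmetric. The acceptance probability is thus $\min\{1,\pi_n(x')/\pi_n(x)\}$.

**Theorem 12 (A robust random walk along a curved manifold).** For every $m\ge5$, the MH kernels with proposal (17) satisfy

$$
\liminf_{n\to\infty}\operatorname{gap}_{\pi_n}(K_n)>0.
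$$

*Proof.* By the definition of $r_3$,

$$
F(x')-F(x)=r_3-(t+t')(t'-t)-\omega(z'-z,u+u').
$$

Since $\omega(tu'-t'u,\,u+u')=-(t+t')\,\omega(u,u')$, this becomes

$$
F(x')-F(x)=r_3-(t+t')\,r_1-\omega(r_2,u+u'). \tag{18}
$$

In particular, moves with $r=0$ preserve $F$, however long they are.

Write $p=(u,t,z)$ and $\mathcal P=Q\times\mathbb R^2$. On $\mathcal P$ define the unnormalized kernel

$$
S(p,dp')=s(p,p')\,dp',\qquad s(p,p')=\varepsilon^{-3}\,\mathbf 1\{\|(r_1,r_2)\|_\infty\le\varepsilon\}.
$$

A step of $S$ changes $z$ by at most $5$ in the maximum norm. So it changes the prior density of $p$ by a bounded factor. If also $|\zeta'-\zeta|\le2$, then (18) gives $|r_3|\le C\varepsilon$. In the coordinates $(p,\zeta,v)$ we have $dw'=\varepsilon\,d\zeta'$, and hence

$$
K_n(x,dx')\ge c\,S(p,dp')\,T_1(\zeta,d\zeta')\,\mathbf 1_{[0,1]^{m-5}}(v')\,dv'.
$$

Iterate this bound $N$ times, with $N$ from Lemma 13 below. That lemma and (14) show that $K_n^N(x,\cdot)$ and $K_n^N(\tilde x,\cdot)$ have overlap $c$ whenever

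$$
\|z-\tilde z\|_\infty\le1\qquad\text{and}\qquad|\zeta-\tilde\zeta|\le1.
$$

For $f$ and $G$ as in Lemma 14, such pairs satisfy $|f(x)-f(\tilde x)|^2\le C(G(x)+G(\tilde x))$.

The four blocks $(u,t,v)$, $z_1$, $z_2$ and $\zeta$ are independent under $\pi_n$. The expected variance of $f$ in the first block is at most $C\pi_n(G)$, directly by the last inequality. For the other three blocks the same follows from Lemma 15 with $h=1$. The Efron–Stein inequality gives $\operatorname{Var}_{\pi_n}(f)\le C\pi_n(G)$, and Lemma 14 concludes the proof. ∎

#### 4.3.2 Auxiliary result

**Lemma 13.** There are $N\in\mathbb N$ and $\rho,c>0$ such that, for all large $n$ and all $p=(u,t,z)\in\mathcal P$, the measure $S^N(p,\cdot)$ dominates $c$ times Lebesgue measure on

$$
[-\rho,\rho]^3\times\{z':\|z'-z\|_\infty\le1\}.
$$

*Proof.* Parametrize a step of $S$ by $u'$ and $e=(r_1,r_2)/\varepsilon\in[-1,1]^3$. In these variables $S$ is Lebesgue measure $du'\,de$, restricted to $(u',t')\in Q$. Superscripts below count steps.

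*Step 1: spreading near the centre.* Start at $p^0=0$ and take three steps with $e=0$ and $u^3=0$. The endpoint is

$$
p^3=\big(0,\ \omega(u^1,u^2),\ -\omega(u^1,u^2)(u^1+u^2)\big).
$$

Take $u^1=(\frac12,0)$ and $u^2=(0,\frac12)$. The path then lies in the interior of $\mathcal P$. At this point $\omega(u^1,u^2)\ne0$, and the map $(u^1,u^2)\mapsto(\omega(u^1,u^2),\,u^1+u^2)$ has rank three. Letting $u^3$ vary as well, we see that $(u^1,u^2,u^3)\mapsto p^3$ has rank five there.

This map depends polynomially on the parameters $p^0,\varepsilon e^1,\varepsilon e^2,\varepsilon e^3$. Complete it by a linear sixth coordinate to a local diffeomorphism, and apply the inverse function theorem with parameters. For all small parameter values, the image of Lebesgue measure then dominates $c$ times Lebesgue measure on one fixed open cube $O$. Integrating over $e^1,e^2,e^3$, we find $\rho\in(0,1)$ such that, for large $n$,

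$$
S^3(p^0,\cdot)\ge c\,\mathrm{Leb}|_O\qquad\text{for all }p^0\in[-\rho,\rho]^5.
$$

*Step 2: moving in $z$.* Let $s_j$ denote the density of $S^j$. These densities are symmetric. So for $p,\tilde p\in[-\rho,\rho]^5$,

$$
s_6(p,\tilde p)\ge\int_Os_3(p,p')\,s_3(\tilde p,p')\,dp'\ge c.
$$

The kernel $S$ commutes with translations in $z$. Hence $s_6\ge c$ whenever both points have $(u,t)\in[-\rho,\rho]^3$ and $\|z-\tilde z\|_\infty\le2\rho$.

Fix an integer $j\ge16/\rho$, and integrate over intermediate values of $z$ within $\rho/2$ of equally spaced points. This gives $s_{6j}\ge c$ whenever both points have $(u,t)\in[-\rho,\rho]^3$ and $\|z-\tilde z\|_\infty\le16$.

*Step 3: reaching the centre.* Let $p\in\mathcal P$ with $t\ge0$. The case $t<0$ is symmetric. Choose $u^1$ with

$$
1\le\|u^1\|\le2,\qquad-1\le\omega(u,u^1)\le0.
$$

These choices have area at least $c$, because the second condition allows a strip of width at least $\frac12$ next to a line through the origin. We have $t+\omega(u,u^1)\in[-1,1]$, so at least half of the values of $e^1$ give $|t^1|\le1$.

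There is $u^*$ with $\|u^*\|\le1$ and $\omega(u^1,u^*)=-t^1$. Choose $u^2$ within $\rho/8$ of $u^*$, and then $\|u^3\|\le\rho/8$. For all $e^2,e^3$ and large $n$,

$$
|t^2|\le\rho/4+\varepsilon,\qquad|t^3|\le\rho/2+2\varepsilon\le\rho.
$$

Thus $S^3(p,\cdot)$ gives mass at least $c$ to $[-\rho,\rho]^3\times\{\|z'-z\|_\infty\le15\}$. With Step 2, the lemma follows for $N=3+6j$. ∎

It remains open whether such a random walk exists for $m=4$. In Case 2 of Lemma 9, the single vector $w_*$ would have to be replaced by a two-dimensional space. The quadric $x_5=x_1x_2+x_3x_4$ shows the difficulty: each of its lines lies in two of its planes, so an accepted move does not identify the plane it came from.

## Appendix: Spectral gaps from overlapping transitions

Bounding a gap through the overlap of transitions from nearby states is a standard technique; see for example [1]. We use the following two elementary versions.

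**Lemma 14.** Let $K$ be $\pi$-reversible and $N\ge1$. For bounded $f$ with $\pi(f)=0$, put

$$
G(x)=\int\big|f(x)-K^Nf(y)\big|^2\,K^N(x,dy).
$$

1. If $K^N(x,\cdot)$ and $K^N(\tilde x,\cdot)$ have overlap $c$, then $|f(x)-f(\tilde x)|^2\le\frac2c\big(G(x)+G(\tilde x)\big)$.
2. If $\operatorname{Var}_\pi(f)\le L\,\pi(G)$ for all such $f$, then $\operatorname{gap}_\pi(K)\ge1/(2NL)$.

*Proof.* For the first claim, insert $K^Nf(y)$ between $f(x)$ and $f(\tilde x)$, and integrate over the common part of the two measures.

For the second, reversibility gives $\pi(G)=\|f\|_{L^2_\pi}^2-\|K^Nf\|_{L^2_\pi}^2$. Since $K$ is self-adjoint and bounded functions are dense, we get $(1-\operatorname{gap}_\pi(K))^{2N}\le1-1/L$. Bernoulli's inequality finishes the proof. ∎

**Lemma 15.** Let $\varphi$ be the Laplace density or one of the densities $\varphi_n$, and let $h\in(0,1]$. Let $g$ and $G\ge0$ be measurable functions on the support of $\varphi$ such that

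$$
|g(s)-g(s')|^2\le G(s)+G(s')\qquad\text{whenever }|s-s'|\le h.
$$

Then $\operatorname{Var}_\varphi(g)\le Ch^{-2}\int G\varphi$, with a numerical constant $C$.

*Proof.* These densities are even and at least $\frac16$ on $[-1,1]$. They also satisfy

$$
\varphi(s+y)\le e^{2-y}\varphi(s)\qquad\text{for }s\ge-1,\ y\ge0.
$$

Choose $s_*\in[-h/2,h/2]$ with $G(s_*)\le6h^{-1}\int G\varphi$. From $s\ge0$, move left in steps of length $h$ until reaching $[-h/2,h/2]$, and then move to $s_*$. This gives

$$
|g(s)-g(s_*)|\le\sqrt{G(s_*)}+2\sum_{j\ge0}\mathbf 1\{s-jh\ge-1\}\sqrt{G(s-jh)}.
$$

The $j$-th summand has $L^2(\varphi)$-norm at most $e^{1-jh/2}(\int G\varphi)^{1/2}$. Summing over $j$ and treating $s<0$ symmetrically, we obtain $\|g-g(s_*)\|_{L^2(\varphi)}\le Ch^{-1}(\int G\varphi)^{1/2}$. ∎
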